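\documentclass[reprint,amsmath,amssymb,prl]{revtex4-1}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Large firing rate oscillations at low Kuramoto synchrony in networks of Izhikevich neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field models of Izhikevich networks relate the firing rate to the Kuramoto order parameter through a conformal map. We show that this relation can fail by an arbitrarily large factor, even for an arbitrarily weak and slow recovery current. For every $q\ge2$ we construct weakly coupled networks, with Lorentzian drives of sufficiently small width $\Delta$, in which the first $q-1$ order parameters stay as close to zero as we please for all time, while the firing rate has recurrent peaks of height at least of order $1/\Delta$. The estimates hold on an open set of initial conditions and are uniform in the size of a large network. Hence no formula in finitely many order parameters, bounded near zero, can replace the conformal map.
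\end{abstract}

\maketitle

\section{Introduction}
A neural mass model is most useful when its variables say something about the cells that it replaces. For quadratic integrate-and-fire (QIF) neurons, the Ott-Antonsen reduction \cite{Ott2008,Luke2013} achieves this exactly, and a conformal map converts the firing rate and mean voltage into the Kuramoto order parameter \cite{Montbrio2015}.

The reduction has been carried over to Izhikevich neurons \cite{Izhikevich2003} by replacing each cell's recovery variable with the population average \cite{Chen2022,Guerreiro2022}. This is expected to be accurate when recovery is weak and slow. An exact reduction is known for a modified adaptation law, which does not depend on the cell's own spikes \cite{Pietras2024}. Byrne \cite{Byrne2024} derived a phase form of the Izhikevich model and extended the conformal map to its mean field. Her simulations agreed with the mean field when spike-triggered adaptation was weak or absent. She concluded that large oscillations of the firing rate signal high synchrony, and proposed inferring synchrony from EEG and MEG power.

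A population that fires in evenly spaced clusters would escape this inference. Adaptation is known to alter synchronisation \cite{Ermentrout2001}, and asymptotic and numerical studies have found clusters when it is strong enough to reshape the phase response \cite{Kilpatrick2011,Krupa2014,Ladenbauer2012}. Cheng and Campbell \cite{Cheng2026} computed the locked states of two Izhikevich neurons numerically. These results do not settle what happens close to the QIF limit, where Watanabe-Strogatz integrability \cite{Watanabe1994,Marvel2009} prevents such clusters from attracting and the reduction should be at its best.

In this letter we find the first-order effect of recovery on the higher harmonics of the phase response in closed form. We use it to prove that weak excitatory coupling supports stable clusters whenever spike-triggered adaptation is present and recovery is sufficiently weak and slow. The recovery may be arbitrarily weak even relative to the coupling, and a suitable synapse gives any number $q\ge2$ of clusters. Positive subthreshold recovery alone gives two or three. We then show that the clusters survive for all time in large networks with Lorentzian drives of small width $\Delta$. The first $q-1$ order parameters remain small, yet the peak firing rate is at least of order $1/\Delta$.

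\section{Phase description through the spike}
After shifting and scaling the variables, the conductance-based network of Ref.~\cite{Byrne2024} reads
\begin{align}
\dot v_j&=v_j^2+\eta_j-u_j+s(E-v_j),\nonumber\\
\dot u_j&=\beta v_j-au_j,\qquad \tau\dot s=-s+\kappa r, \label{eq:net}
\end{align}
for $j=1,\ldots,N$, where $r=N^{-1}\sum_{j,m}\delta(t-t_j^m)$ is the firing rate. At a spike time $t_j^m$ the voltage $v_j$ reaches $+\infty$ and is reset to $-\infty$, and $u_j$ increases by $d\ge0$. Here $a>0$ is the recovery rate, $d$ and $\beta$ are the rescaled $u_{jump}$ and $ab$, and $E$ is the reversal potential. The drives $\eta_j$ are independent Lorentzian variables with centre $\eta_0$ and half-width $\Delta$.

Byrne's phase is given by $v=\tan(\theta/2)$. With the order parameters $Z_n=N^{-1}\sum_j\e^{in\theta_j}$, the conformal map predicts the rate
\begin{align}
f(Z_1)=\frac1\pi\frac{1-|Z_1|^2}{|1+Z_1|^2}\le\frac1\pi\frac{1+|Z_1|}{1-|Z_1|}. \label{eq:map}
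\end{align}
High peaks in the predicted rate therefore require $|Z_1|$ close to one.

We use $\phi=(\theta+\pi)/2$, so that $v=-\cot\phi$ and spikes occur at $\phi\in\pi\mathbb Z$. For $\beta\ne0$ the recovery variable diverges logarithmically at a spike \cite{Touboul2009}. To remove both this divergence and the jump, set
\begin{align*}
\gamma=\frac d\pi+i\beta,\quad z_n=a+2in,\quad
U(\phi)=2\,{\rm Re}\sum_{n\ge1}\frac{\gamma\,\e^{2in\phi}}{z_n}.
\end{align*}
Between spikes,
\begin{align}
U'=-d/\pi-\beta\cot\phi-aU, \label{eq:U}
\end{align}
and $U+\beta\log|\sin\phi|$ jumps by $d$ at each spike. Substituting $u=d/(\pi a)+U(\phi)+w$ and $\eta=1+d/(\pi a)+\xi$ gives
\begin{align}
\dot\phi&=1+F,\qquad \dot w=-aw-U'F,\label{eq:phase}\\
F&=(\xi-w-U)p+sg,\nonumber
\end{align}
where $p=\sin^2\phi$ and $g=Ep+p'/2$. We define the passage through a spike by continuity of $w$. This is the limiting reset rule for $v_{th}=-v_{reset}\to\infty$.

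Write \eqref{eq:phase} as $\dot x=X(x;\eta)+sY(x)$, with $x=(\phi,w)$. Because $p$ and $g$ vanish at a spike, $X$ and $Y$ are polynomials in $(w,\eta,d,\beta)$ with coefficients continuous in $\phi$. They are smooth between spikes, and for bounded $w$ and $\eta$,
\begin{align*}
|DX|+|DY|\le C\big(1+\big|\log|\sin\phi|\big|\big).
\end{align*}
Throughout, $C$ and $c$ denote positive constants independent of $N$, $\Delta$ and $t$.

This singularity is mild enough to compare trajectories. Let $x$ and $\tilde x$ be solutions on a bounded time interval, with bounded $w$, inputs $s,\tilde s\in[0,1]$, bounded drives $\eta,\tilde\eta$, and phase speeds at least $c$. Their difference $e$ satisfies
\begin{align}
\dot e&=J(t)e+O(|s-\tilde s|+|\eta-\tilde\eta|),\label{eq:compare}\\
J&=\int_0^1(DX+sDY)(\tilde x+\vartheta e)\,\dd\vartheta.\nonumber
\end{align}
Each interpolated phase also has speed at least $c$, so $J$ is bounded in $L^2$. Gronwall's inequality gives
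\begin{align}
\sup|e|\le C\big(|e(0)|+\|s-\tilde s\|_{L^1}+|\eta-\tilde\eta|\big),\label{eq:gronwall}
\end{align}
and in particular uniqueness through a spike. Moreover, if both trajectories converge uniformly to a reference solution, with drives converging and inputs converging in $L^1$, then $J$ converges in measure. By the $L^2$ bound it converges in $L^1$, so its fundamental matrix converges too.

\section{Phase response and clustering}
Call a periodic orbit of an uncoupled neuron \emph{regular} if $\dot\phi>0$ on it and its nontrivial Floquet multiplier lies in $(0,1)$. Let it have period $T$ and a spike at $t=0$. Let $\zeta$ be the periodic solution of the adjoint variational equation with $\zeta\cdot X=1$. The phase response to conductance is the continuous function $G=\zeta\cdot Y$.

Put $\alpha(t)=\e^{-t/\tau}/\tau$ for $t>0$ and $\alpha=0$ otherwise, and let $\sigma(t)=\sum_{m\in\mathbb Z}\alpha(t-mT)$. The interaction function
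\begin{align*}
H(\psi)=\frac1T\int_0^TG(t)\sigma(t+\psi)\,\dd t
\end{align*}
is continuously differentiable, with
\begin{align}
\tau H'(\psi)=G(-\psi)/T-H(\psi).\label{eq:Hprime}
\end{align}
Define
\begin{align*}
A_l=\frac1q\sum_{k=0}^{q-1}H'(kT/q)\cos(2\pi lk/q).
\end{align*}
Okuda's criterion \cite{Okuda1993} for $q$ evenly spaced clusters of phase oscillators is
\begin{align}
A_0>0,\qquad A_0>A_l\quad(1\le l<q).\label{eq:crit}
\end{align}
We evaluate it here, and justify it for \eqref{eq:net} in the next section.

Take $\xi=0$. At $\gamma=0$ the orbit $\phi=t$, $w=0$ is regular, with multiplier $\e^{-a\pi}$. Using $\phi$ as the independent variable shows that the return map is smooth in $(w,d,\beta)$. The orbit therefore persists for small $\gamma$, and \eqref{eq:phase} gives $w=O(|\gamma|^2)$.

Rescale its period to $\pi$. Then $\phi=t+\chi(t)+O(|\gamma|^2)$, where $\chi$ is periodic, $\chi(0)=0$ and $\chi'=\langle pU\rangle-pU$. The adjoint equation and its normalisation give
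\begin{align*}
\zeta_\phi=1+pU+O(|\gamma|^2),\qquad \zeta_w=Q+O(|\gamma|),
\end{align*}
where $Q$ is the periodic solution of $Q'=p+aQ$. Since $G=g(\phi)(\zeta_\phi-U'\zeta_w)$, we have, uniformly in $t$,
\begin{align*}
G&=(1+\langle pU\rangle)g+\mathcal Lg+o(|\gamma|),\\
\mathcal Lg&=g'\chi-g\chi'-QgU'.
\end{align*}

Let a subscript $n$ on these functions denote the coefficient of $\e^{2int}$. Equation \eqref{eq:U} implies $p(U''+aU')=\beta$, and hence
\begin{align*}
(\mathcal Lp)'-\mathcal L(p')=\langle pU\rangle p'-\beta Q.
\end{align*}
The right side has only the harmonics $0,\pm1$, and $\mathcal Lp$ is absolutely continuous. Thus $(\mathcal Lg)_n=(E+in)(\mathcal Lp)_n$ for $n\ge2$.

Set $y_n=2\gamma/(z_{n-1}z_nz_{n+1})$. Then $(pU)_n=y_n$ for $n\ge2$, and $(pU')_n=-ay_n$ for $n\ge1$. Also $Q_0=-1/(2a)$ and $Q_{\pm1}=1/(4z_{\mp1})$. The coefficient $\chi_1$ drops out of $(p'\chi-p\chi')_2$. So, for all $n\ge2$,
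\begin{align*}
(\mathcal Lp)_n=\frac{y_{n-1}}4\Big[\frac a{z_{-1}}-\frac{n-2}{n-1}\Big]
+\frac{y_{n+1}}4\Big[\frac a{z_1}-\frac{n+2}{n+1}\Big],
\end{align*}
which simplifies to
\begin{align}
\frac{\gamma}{2z_n}\Big[\frac1{(n-1)z_{-1}z_{n-1}}-\frac1{(n+1)z_1z_{n+1}}\Big].\label{eq:prc}
\end{align}

Each $A_l$ is the sum of the real parts of the Fourier coefficients of $H'$ over $n\equiv l \pmod q$. The leading term $g$ therefore contributes only to $l\equiv\pm1$. For these classes $A_l=h_1+O(|\gamma|)$, with $2h_1$ in place of $h_1$ if $q=2$, where
\begin{align*}
h_1=-\frac{1+2E\tau}{2\pi(1+4\tau^2)}.
\end{align*}
For all other classes $A_l=B_l+o(|\gamma|)$, where
\begin{align*}
B_l=\sum_{n\equiv l,\ n\ne0}h_{|n|},\qquad
h_n={\rm Re}\,\frac{2in\,\overline{(\mathcal Lg)_n}}{\pi(1+2in\tau)}\quad(n\ge2).
\end{align*}
By \eqref{eq:prc}, $|h_n|\le C|\gamma|/n^2$ uniformly in $a$. Hence $B_l$ extends continuously to $a=0$, where
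\begin{align}
h_n&=\frac{n^2+1}{(n^2-1)^2}\,\frac{\Pi(n)}{4\pi(1+4\tau^2n^2)},\label{eq:hn}\\
\Pi(n)&=\frac d\pi(2\tau n^2-E)+\beta(1+2E\tau)n.\nonumber
\end{align}

We consider two cases, with and without spike-triggered adaptation:
\begin{align*}
\text{(I)}\quad&d>0,\quad E\ge0,\quad\beta\text{ arbitrary};\\
\text{(II)}\quad&d=0,\quad\beta>0,\quad 1+2E\tau>0.
\end{align*}
In both, $h_1<0$ and $\Pi(n)=(n-n_*)(c_1n+c_0)$, where $n_*$ is the largest root, $n_*,c_0,c_1\ge0$ and $c_0+c_1>0$. The root depends on $\gamma$ only through $\gamma/|\gamma|$. It is $\sqrt{E/(2\tau)}$ when $\beta=0$, and it is zero in case (II). So the first harmonic is repulsive, while every higher harmonic above $n_*$ is attractive.

\begin{lemma}\label{lem:window}
Assume (I) or (II), fix $q\ge2$, and let $a$ be sufficiently small. If
\begin{align}
n_*\le q\le\max(3,\,n_*\ln4),\label{eq:window}
\end{align}
then $B_0>0$, and $B_0>B_l$ for $2\le l\le q-2$. If instead $q\ge4$ and $q>10n_*$, then $B_{\lfloor q/2\rfloor}>B_0$.
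\end{lemma}

\pf By continuity we may take $a=0$. Then $h_n=K(n)(1-n_*/n)$, where
\begin{align*}
K(n)=\Big[1+\frac3{n^2-1}+\frac2{(n^2-1)^2}\Big]\frac{c_1+c_0/n}{4\pi(1+4\tau^2n^2)}
\end{align*}
is a positive, strictly decreasing, convex function of $n^2$. Under \eqref{eq:window}, $B_0=2\sum_{j\ge1}h_{jq}>0$.

Since $B_l=B_{q-l}$, it remains to treat $q\ge4$ and $2\le l\le q/2$. With $l'=q-l$,
\begin{align*}
B_0-B_l=\sum_{j\ge0}\big(-h_{jq+l}-h_{jq+l'}+2h_{(j+1)q}\big).
\end{align*}
By Abel summation, it suffices that all partial sums are positive when $h_n$ is replaced by $1-n_*/n$. The first term is then positive, because $l<n_*$. As $1-n_*/n\ge0$ for $n\ge q$, the other local minima occur just before a multiple $(m+1)q$. There the partial sum is
\begin{align*}
&-2+n_*\Big[\sum_{j=0}^m\Big(\frac1{jq+l}+\frac1{jq+l'}\Big)-\sum_{j=1}^m\frac2{jq}\Big]\\
&\quad\ge-2+\frac{4n_*}q\sum_{j=1}^{2m+1}\frac{(-1)^{j-1}}j>-2+\frac{4n_*\ln2}q\ge0.
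\end{align*}

For the last claim take $l=\lfloor q/2\rfloor\ge2q/5$. Let $D_j$ be the drop of $K$ over $[jq+l',(j+1)q]$. The interval $[(j+1)q,(j+1)q+l']$ is at most three times as long in the variable $n^2$, so by convexity the drop over it is at most $3D_j$. Hence $\sum_jD_j\ge K(l')/4$, and the terms $K(n)$ contribute at least
\begin{align*}
K(l)-K(l')+2\sum_jD_j\ge K(l)/2
\end{align*}
to $B_l-B_0$. Since $K(n)/n$ decreases, the terms $-n_*K(n)/n$ contribute at least $-2n_*K(l)/l$. The total is positive because $l>4n_*$. \eop

The window \eqref{eq:window} always contains $q=\max(2,\lceil n_*\rceil)$. Conversely, any $q\ge2$ lies in it when $\beta=0$ and $E=2\tau q^2$.

For two clusters, the adaptation need not be weak or slow.

\begin{lemma}\label{lem:strong}
Let $\beta=0$ and let $a,d,\eta_0>0$ be arbitrary. The uncoupled neuron with drive $\eta_0$ has a regular orbit. For each sufficiently large $\tau$, it satisfies \eqref{eq:crit} with $q=2$ whenever $|E|$ is sufficiently small.
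\end{lemma}

\pf Start from a reset with $u>0$. As $u$ decays, the neuron fires again. We have $\dot v>0$ throughout, since $\ddot v=au>0$ at any zero of $\dot v$. In particular $u<\eta_0$ when $v=0$, so the return map sends $[d,d+\eta_0]$ into itself and has a fixed point. Its multiplier lies in $(0,1)$, because $\dd u/\dd v=-au/(v^2+\eta_0-u)$ has negative derivative in $u$.

Let $P$ be the voltage component of the adjoint in the variables $(v,u)$. It vanishes at spikes, and
\begin{align*}
\dot P=-2vP,\quad \dot\zeta_w=P+a\zeta_w,\quad P\dot v-au\zeta_w=1.
\end{align*}
Thus $P$ has one sign. If $P\le0$, periodicity gives $\zeta_w\ge0$, contradicting the last identity. So $P>0$ between spikes.

For $E=0$ we have $G=-vP=\dot P/2$, which has mean zero, and $G(0)=0$. The net drive $\eta_0-u$ strictly increases between spikes. By Sturm comparison, $v$ takes longer to go from $-\infty$ to $0$ than from $0$ to $+\infty$. Hence $v(T/2)<0$ and $G(T/2)>0$.

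As $\tau\to\infty$, $\sigma\to1/T$ uniformly and so $H\to0$. By \eqref{eq:Hprime}, $\tau H'(0)\to0$ and $\tau H'(T/2)\to G(T/2)/T>0$. This gives \eqref{eq:crit}, which persists for small $|E|$. \eop

\section{Stability of the cluster states}
Consider \eqref{eq:net} with $N=q$ identical neurons that have a regular orbit. At $\kappa=0$, let neuron $k$ fire at the times $kT/q$ modulo $T$. Define a section by fixing the phase of neuron $0$ at its value for $t=-T/(2q)$. Let $\mathcal R$ follow the flow until neuron $1$ reaches this phase, and then relabel $k\mapsto k-1$.

Only neuron $0$ fires during this passage. Using its phase as the independent variable shows that $\mathcal R$ is smooth in the state and in $(\kappa,d,\beta)$. At $\kappa=0$, the eigenvalues of $D\mathcal R$ are the simple eigenvalues $\e^{2\pi il/q}$ with $1\le l<q$, the $q$th roots of the single-neuron multiplier, and $\e^{-T/(q\tau)}$. None equals one, so the fixed point continues smoothly to small $\kappa$. We call the resulting solution the \emph{splay orbit}, and write $\mu_l$ for the continuation of $\e^{2\pi il/q}$.

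We also need the monodromy matrix of a single neuron along this orbit, with $s(t)$ treated as a prescribed input. It is smooth in the parameters for the same reason. One of its eigenvalues, $\mu_\perp$, is near one, and the other stays inside the unit circle. We call the orbit \emph{stable} if $\mu_\perp<1$ and all $|\mu_l|<1$. The first condition holds each cluster together, and the others maintain the spacing.

\begin{lemma}\label{lem:stable}
If \eqref{eq:crit} holds, the splay orbit is stable for small $\kappa>0$.

Now let $\xi=0$ and $\gamma=\varepsilon\hat\gamma$, where $|\hat\gamma|=1$ and (I) or (II) holds. Fix $q$ and a sufficiently small $a>0$. There is an $\varepsilon_0>0$ such that, for all $\kappa,\varepsilon\in(0,\varepsilon_0)$, the orbit is stable if \eqref{eq:window} holds, and unstable if $q\ge4$ and $q>10n_*$.
\end{lemma}

\pf Put $\mu_0=1$ for time translation, and let $T$ now be the period of the splay orbit. Normalise the $l$th eigenmode so that the $m$th spike of the network is delayed by $\mu_l^m$. The perturbation of the conductance is the measure
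\begin{align*}
\delta s=-\frac\kappa q\sum_{m\in\mathbb Z}\mu_l^m\,\alpha'(t-mT/q).
\end{align*}
The perturbation $e$ of neuron $0$ obeys $\dot e=(DX+sDY)e+Y\delta s$ and $e(t+T)=\mu_l^qe(t)$. It tends to $-X$ as $\kappa\to0$.

Take the adjoint solution with $\zeta_\kappa(t+T)=\zeta_\kappa(t)/\mu_\perp$ and $\zeta_\kappa\to\zeta$. Integrating $\dd(\zeta_\kappa\cdot e)/\dd t=\zeta_\kappa\cdot Y\delta s$ over a period gives
\begin{align*}
\frac{\mu_l^q}{\mu_\perp}=1+\frac{\kappa T}q\sum_{k=0}^{q-1}\e^{2\pi ilk/q}H'(-kT/q)+o(\kappa).
\end{align*}
Taking moduli, first for $l=0$, we obtain
\begin{align}
\log\mu_\perp&=-\kappa TA_0+o(\kappa),\nonumber\\
q\log|\mu_l|&=\kappa T(A_l-A_0)+o(\kappa).\label{eq:mult}
\end{align}
This proves the first claim.

For the second, the remainders must be controlled even when $\varepsilon\ll\kappa$. We use the M\"obius structure of the QIF limit \cite{Watanabe1994,Marvel2009}. At $\varepsilon=0$ the orbit lies in the invariant set $w=0$, where all voltages solve one Riccati equation. Its flow over time $T/q$ is a M\"obius map that permutes the $q$ voltages cyclically. The $q$th power of this map is the identity: for $q\ge3$ it fixes three points, and for $q=2$ a M\"obius map exchanging two points is an involution. Hence $\mu_\perp=1$ for every small $\kappa$.

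For $q\ge4$, the Riccati flow also conserves $q-3$ independent cross-ratios of the voltages. On these, $\mathcal R$ acts only by relabelling, whose $q$th power is the identity. The corresponding $q-3$ eigenvalues of $D\mathcal R$ are therefore $q$th roots of unity, and by continuity they do not depend on $\kappa$. At $\kappa=0$ the M\"obius directions $1,\cos2\phi,\sin2\phi$ span the modes $l=0,\pm1$. It follows that $|\mu_l|=1$ for $2\le l\le q-2$ when $\varepsilon=0$.

Thus $\log\mu_\perp$ and $q\log|\mu_l|$, for $2\le l\le q-2$, are smooth functions of $(\kappa,\varepsilon)$ that vanish on both axes. Each is $\kappa\varepsilon$ times a continuous function. By \eqref{eq:mult}, the values of these functions at the origin are $-\pi B_0$ and $\pi(B_l-B_0)$, evaluated at $\hat\gamma$. Lemma~\ref{lem:window} gives their signs. Finally, for $l\equiv\pm1$, the function $\kappa^{-1}\log|\mu_l|$ is continuous, and it is negative at the origin because $h_1<0$. \eop

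\section{Heterogeneous networks}
Locking under weak heterogeneity has been studied for other spiking models \cite{Chow1998}. A Lorentzian population, however, contains arbitrarily fast neurons, so we first bound their influence. Set $\lambda=(1+|\eta-\eta_0|)^{1/2}$.

\begin{lemma}\label{lem:count}
Fix $M$, and suppose that $\beta=0$ or that $|\gamma|$ is sufficiently small. While $0\le s\le1$, a neuron with any drive $\eta$, started with $|u|,|v|\le M$, continues to have a solution and fires at most $C\lambda$ times in any unit interval.
\end{lemma}

\pf If $\beta=0$, then $u\ge-M$ and $\dot v\le2v^2+C\lambda^2$. Interspike intervals are therefore at least $c/\lambda$.

Otherwise put $\Lambda=\frac12\log(1+v^2/\lambda^2)$ and $\tilde u=u-\beta\Lambda$. This variable jumps by $d$ at a spike, and between spikes
\begin{align*}
\dot{\tilde u}=-\Big(a-\frac{\beta v}{\lambda^2+v^2}\Big)(\tilde u+\beta\Lambda)
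+\beta v\,\frac{\lambda^2-\eta-s(E-v)}{\lambda^2+v^2}.
\end{align*}
For small $\gamma$ we have $|\tilde u(0)|\le M+1$, the first bracket lies in $[a/2,3a/2]$, and the last term is $O(|\beta|\lambda)$.

As long as $|\tilde u|\le(M+2)\lambda$, we have $v^2/2-C\lambda^2\le\dot v\le2v^2+C\lambda^2$, which again bounds the spike count. For a large constant $C_1$, each passage through $|v|\ge C_1\lambda$ contributes at most $\int4\Lambda v^{-2}\dd v\le C/\lambda$ to $\int\Lambda\,\dd t$. Elsewhere $\Lambda$ is bounded. So $\int\Lambda\,\dd t\le C$ on unit intervals, and variation of constants gives $|\tilde u|\le M+1+C|\gamma|\lambda$. For small $\gamma$ this is below $(M+2)\lambda$, so the assumed bound is never reached. \eop

Assign neuron $j$ to group $j \bmod q$. For $\nu>0$, call it a \emph{core} neuron if $|\eta_j-\eta_0|\le\nu$. Call an initial state \emph{$\nu$-clustered} if $s$ and every $x_j$ are at distance less than $\nu$ from their values at the fixed point of $\mathcal R$, with group $k$ in the role of neuron $k$.

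\begin{lemma}\label{lem:persist}
Let $\gamma$ be as in Lemma~\ref{lem:count}, let $\kappa>0$ be small, and suppose the splay orbit is stable. Let $\nu$ be sufficiently small, $N\ge1/\nu$, and
\begin{align}
\frac1N\sum_{j\notin\,{\rm core}}\lambda_j\le\nu.\label{eq:tail}
\end{align}
Start from a $\nu$-clustered state. At every $t\ge0$ there is a point of the splay orbit such that each core neuron is within $C\nu$ of its group's state at that point. Two core neurons of one group satisfy
\begin{align}
|x_i(t)-x_j(t)|\le C\big(\nu\e^{-ct}+|\eta_i-\eta_j|\big).\label{eq:pair}
\end{align}
The constants do not depend on $\nu$ or $N$.
\end{lemma}

\pf The mean of the $\lambda_j$ is at most $3$. By Lemma~\ref{lem:count}, $s\le s(0)+C\kappa$ for as long as $s\le1$, and hence for all time. This constant is uniform for small $\kappa$ and, in the weak case, small $\gamma$. So phase speeds are bounded below near the orbit, and \eqref{eq:compare} applies there.

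Choose one core neuron from each group as its representative. Let $D(t)$ be the largest distance, up to time $t$, between a core neuron and its representative. We work until the first time $t_*$ at which $D=\rho$, where $\rho>2\nu$ is a small constant fixed below.

Let $\hat s$ be the conductance generated by the representatives with weights $\kappa/q$, starting from $s(0)$. On intervals of length at most $2T$ within $[0,t]$,
\begin{align}
\|s-\hat s\|_{L^1}\le C(D(t)+\nu).\label{eq:sdiff}
\end{align}
Indeed, neurons outside the core contribute $O(\nu)$, by \eqref{eq:tail} and Lemma~\ref{lem:count}. So does the imbalance between the groups. The cumulative spike counts of a core neuron and its representative differ, by one, only during a time $O(D)$ around each spike. Integrating by parts against $\alpha$ bounds their contribution by $CD$.

The representatives and $\hat s$ obey the $q$-neuron equations, apart from the extra input $s-\hat s$ and drive errors of size at most $\nu$. Apply \eqref{eq:gronwall} before and after the single spike between sections. Spikes and sections are crossed transversally, so each passage differs from $\mathcal R$ by $O(D+\nu)$. In a suitable norm $\mathcal R$ is a contraction near its fixed point. By induction, the representatives stay within $C(D+\nu)$ of the splay orbit.

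It follows that on each full cycle, after a time shift, all core trajectories are uniformly within $C\rho$ of those on the orbit. The cycle length is $T+O(\rho)$, and $s$ is within $C\rho$ in $L^1$ of the periodic conductance. For two core neurons of one group, the fundamental matrix of \eqref{eq:compare} over the cycle therefore tends to the single-neuron monodromy matrix as $\rho\to0$.

Fix $\rho$ so small that all these matrices contract by a common factor, in a norm adapted to that monodromy matrix. The two neurons share the same input, so iterating \eqref{eq:compare} gives \eqref{eq:pair} up to $t_*$. Thus $D\le C\nu$, which is less than $\rho$ for small $\nu$, and $t_*=\infty$. \eop

\section{Firing rate versus synchrony}
We can now compare the spiking network with the prediction \eqref{eq:map}.

\begin{theorem}\label{thm:main}
Fix $\tau>0$, $E$ and a unit direction $\hat\gamma$ satisfying (I) or (II), and an integer $q\ge2$ satisfying \eqref{eq:window}. For each sufficiently small $a>0$ there are $\varepsilon_0,C_0>0$ with the following property.

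Take any $\kappa,\varepsilon\in(0,\varepsilon_0)$, and set $\gamma=\varepsilon\hat\gamma$ and $\eta_0=1+d/(\pi a)$. Let $\Delta>0$ be sufficiently small, depending on these parameters. Almost surely, for all large $N$, every solution of \eqref{eq:net} with a $2\sqrt\Delta$-clustered initial state satisfies:
\begin{enumerate}
\item[(i)] For all $t\ge0$ and $1\le n<q$,
\begin{align*}
|Z_n(t)|\le C_0(\kappa+\varepsilon)+C\sqrt\Delta.
\end{align*}
\item[(ii)] All but a fraction $2\sqrt\Delta$ of the neurons fire once per cycle, in volleys of duration at most $C\sqrt\Delta$. Successive volleys are $T/q+O(\sqrt\Delta)$ apart, where $T$ is the period of the splay orbit.
\item[(iii)] After a transient, at every volley there is an interval of length $C\Delta$ in which at least $N/(3q)$ neurons fire. The mean of $r$ over it is at least $c/\Delta$.
\end{enumerate}
In the setting of Lemma~\ref{lem:strong}, where $\beta=0$ and $a,d,\eta_0>0$ are arbitrary, the same holds for $q=2$ and small $\kappa>0$, with (i) replaced by $|Z_1(t)|\le1-c$.
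\end{theorem}

\pf The splay orbit is stable by Lemma~\ref{lem:stable}. Take $\nu=2\sqrt\Delta$. A Lorentzian variable has $\mathbb E|\eta-\eta_0|^{1/2}=\sqrt{2\Delta}$, so the left side of \eqref{eq:tail} has expectation at most
\begin{align*}
\frac{2\Delta}{\pi\nu}+\sqrt{2\Delta}=\Big(\frac1\pi+\sqrt2\Big)\sqrt\Delta<\nu.
\end{align*}
By the strong law of large numbers, Lemma~\ref{lem:persist} applies for all large $N$. Together with the section-to-section estimate in its proof, it gives (ii).

The strong law also shows that each group contains at least $N/(3q)$ neurons with $|\eta_j-\eta_0|\le\Delta$, since this event has probability $1/2$. By \eqref{eq:pair} their phases eventually agree to within $C\Delta$, which gives (iii).

On the splay orbit $\dot\phi=1+O(\kappa+\varepsilon)$, and the neurons fire at equal intervals. Their phases $\theta$ are therefore evenly spaced up to $O(\kappa+\varepsilon)$, and Lemma~\ref{lem:persist} gives (i). In the setting of Lemma~\ref{lem:strong}, the two phases on the orbit never coincide, so $|Z_1|$ is bounded away from one. \eop

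For small parameters, (i) keeps the predicted rate $f(Z_1)$ as close as we please to the constant $1/\pi$. The true peaks exceed it by a factor at least of order $1/\Delta$. The rhythm also has nearly maximal spectral power. Take the ratio of the Fourier coefficient of $r$ at the volley frequency to the mean of $r$, over any fixed number of cycles. By (ii), Lemma~\ref{lem:count} and \eqref{eq:tail}, its modulus is $1-O(\sqrt\Delta)$, and for no nonnegative signal can it exceed one.

Keeping more order parameters does not help. Let $\Phi(Z_1,\ldots,Z_m)$ be any proposed formula for the rate that is bounded near the origin. Choose $q=m+1$, $\beta=0$ and $E=2\tau q^2$. With $a$, $\kappa$ and $\varepsilon$ small and fixed, Theorem~\ref{thm:main} keeps $\Phi$ bounded while the peak rate diverges as $\Delta\to0$.

The mean-field dynamics need give no warning of this. In terms of $R=\pi r$ and the mean voltage $V$, they are
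\begin{align*}
\dot R&=\Delta+(2V-s)R,\\
\dot V&=V^2-R^2+\eta_0-u+s(E-V),\\
\dot u&=\beta V-au+dR/\pi,\qquad\tau\dot s=-s+\kappa R/\pi.
\end{align*}
At $\kappa=\varepsilon=\Delta=0$, the equilibrium $(1,0,0,0)$ corresponds to $Z_1=0$ and has eigenvalues $\pm2i$, $-a$ and $-1/\tau$. First-order perturbation gives the complex pair the real part $\kappa h_1-\Delta+O(\varepsilon+\kappa^2+\Delta^2)$. This is negative when $\varepsilon\ll\kappa\ll1$ and $\Delta$ is small, a regime that Theorem~\ref{thm:main} covers. There the mean field has a stable state of constant rate, with almost the same Kuramoto order parameter as the oscillating network.

\section{Discussion}
The conformal map of Ref.~\cite{Byrne2024} is an identity between two forms of a mean-field model. We have shown that, for the spiking network, weak and slow recovery is not enough to make it even approximately true. Any general error bound on the peak rate must also restrict the heterogeneity, the coupling or the initial state. Case (II) shows that this remains so when $u_{jump}=0$.

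The mechanism is visible in \eqref{eq:hn}. The QIF part of the phase response has a single harmonic, which excitation suppresses. This leaves many neutral directions, so a small perturbation can decide what happens along them, as it does in other nearly integrable ensembles \cite{Ronge2023}. Single-neuron recovery supplies attractive higher harmonics, whereas a recovery variable shared by the population cannot break the M\"obius structure. The cluster number is determined up to a constant factor: for weak, slow recovery and $n_*\ge3$, evenly spaced equal clusters are stable when $n_*\le q\le n_*\ln4$ and unstable when $q>10n_*$.

Our examples require weak coupling, narrow heterogeneity and a clustered initial state, so they do not contradict the simulations in Ref.~\cite{Byrne2024}. We have not determined the largest admissible $\Delta$, or the full basins of the clusters. The neurons in these states are tightly coordinated, but in a way that the first $q-1$ order parameters do not register. Inferring Kuramoto synchrony from the power of the firing rate therefore needs independent evidence that the cells do not take turns to fire.

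\end{document}
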